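# Locality of Discrete 2-convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discrete 2-convexity, introduced by Fujishige and Tardella, imposes an inequality on every pair of points of $\mathbb{Z}^n$. We ask whether it is enough to test pairs that are close to each other. For functions with an integrally convex effective domain, we show that the answer is yes in each dimension, but that no radius works in all dimensions. It always suffices to test the pairs at $\ell_\infty$-distance less than $n^{2n}$. The subexponential radius $n^{O(\sqrt n)}$ suffices for sets, and the radius $(nW)^{O(\sqrt n)}$ suffices for integer-valued $W$-Lipschitz functions. By contrast, a reduction of distant pairs that does not depend on the function cannot get below $n^{(1/2-o(1))n}$. In the other direction, we construct an integrally convex set that violates discrete 2-convexity at exactly one pair, whose distance is $(2-o(1))n/\log_2 n$. The exact growth of the radius remains open.

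**Keywords:** Discrete 2-convexity, integrally convex functions, local characterization, parallelogram inequality, lattice polytopes

**MSC:** 90C27 · 90C10 · 52B20

## 1. Introduction

A continuous function on $\mathbb{R}^n$ is convex as soon as

$$f(x)+f(y)\ge 2f(\tfrac12(x+y)) \tag{1.1}$$

holds for all $x,y$ that are close to each other. The main lattice versions of (1.1) are also local, under suitable assumptions on the effective domain. Integral convexity [3, 7], L$^\natural$-convexity [7, 9], and directed discrete midpoint convexity [11] can be verified on the pairs with $\|x-y\|_\infty\le2$. Global discrete midpoint convexity can be verified on the pairs at distance two or three [8]. None of these radii depends on $n$.

Fujishige and Tardella [4] call $f:\mathbb{Z}^n\to\mathbb{R}\cup\{+\infty\}$ *discrete 2-convex* if for all $x,y\in\mathbb{Z}^n$ there are $u,v\in\mathbb{Z}^n$ with

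$$u+v=x+y,\qquad \|u-v\|_\infty\le1,\qquad f(x)+f(y)\ge f(u)+f(v). \tag{1.2}$$

This class contains the midpoint convex classes above and the M$^\natural$-convex functions, and it is contained in the class of integrally convex functions.

For midpoint convex functions the rounding $(u,v)$ is prescribed, and one passes from near pairs to distant pairs through a parallelogram inequality. In [4] such an inequality is proved when the roundings satisfy a hereditary condition. For a general discrete 2-convex function, however, the roundings of different pairs need not be related at all. This raises the question studied here: *is discrete 2-convexity a local property?*

We prove the following for functions with an integrally convex effective domain, where $n\ge2$.

**(A)** If (1.2) can be satisfied whenever $\|x-y\|_\infty<n^{2n}$, then $f$ is discrete 2-convex (Corollary 3.4).

**(B)** For sets, the radius $n^{6\sqrt n+5}$ suffices. For integer-valued functions that are $W$-Lipschitz on their effective domain, with $W\ge1$ an integer, a radius $(nW)^{O(\sqrt n)}$ suffices (Corollary 4.5).

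**(C)** No radius independent of $n$ suffices. There is an integrally convex set for which (1.2) fails at exactly one pair, and this pair is at distance $(2-o(1))n/\log_2n$ (Theorem 5.1).

The upper bounds come from statements that need no local hypothesis. For an integrally convex function, every distant pair can be replaced by a nearer pair with the same sum and no larger total value.

For (A) we use a parallelogram inequality that holds for all integrally convex functions. It extends to every dimension the planar inequality of Moriguchi, Murota, Tamura, and Tardella [7, Proposition 3.3]. The resulting replacement does not depend on the function, and we show that no such replacement can get below distance $n^{(1/2-o(1))n}$.

To pass this barrier in (B), we prove a theorem on lattice polytopes with short edge directions and short separating vectors. Its proof sorts the constraints by their slack. It handles those of small slack exactly, by walking along edges, and pays for determinants only in one thin band of slack values. To our knowledge, locality of general discrete 2-convex functions has not been considered before.

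Section 2 collects definitions and known facts. Sections 3, 4, and 5 prove (A), (B), and (C), respectively. Section 6 lists the questions left open.

## 2. Definitions

We write $[n]=\{1,\dots,n\}$, $\chi_X$ for the characteristic vector of a set $X$, and $\chi_i$ for the $i$th unit vector. Distance means $\ell_\infty$-distance. The effective domain $\mathrm{dom}(f)=\{x\mid f(x)<+\infty\}$ is always assumed nonempty. A set is identified with its indicator function, which is $0$ on the set and $+\infty$ elsewhere. For a positive integer $M$ put

$$\mathcal{A}_M=\{a\in\mathbb{Z}^n\mid\|a\|_\infty\le M\}.$$

### 2.1. Integral convexity

For $z\in\mathbb{R}^n$ let $N(z)=\{p\in\mathbb{Z}^n\mid\|p-z\|_\infty<1\}$. Let $\tilde f(z)$ be the minimum of $\sum_p\lambda_pf(p)$ over all ways of writing $z$ as a convex combination $\sum_p\lambda_pp$ of points of $N(z)$. The function $f$ is *integrally convex* if $\tilde f$ is convex [3]. This property is preserved by restriction to an integer box. It implies

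$$f(x)+f(y)\ge2\tilde f(\tfrac12(x+y))\qquad(x,y\in\mathbb{Z}^n). \tag{2.1}$$

**Proposition 2.1** ([3, 7, 8]; see [4, Propositions 3.1 and 3.2]): *If (2.1) holds for all pairs, then $f$ is integrally convex. If $\mathrm{dom}(f)$ is integrally convex, it suffices that (2.1) hold for the pairs at distance two.*

**Proposition 2.2** ([6, Theorem 4.2], [10, Theorem 3.1]): *Let $f$ be integrally convex with bounded effective domain, let $W$ be a positive integer, and put*

$$f_W(p)=\min\{f(p')+W\|p-p'\|_1\mid p'\in\mathbb{Z}^n\}.$$

*Then $f_W$ is finite-valued and integrally convex. If $f$ is integer-valued, then for every $p\in\mathbb{Z}^n$ there is $a\in\mathbb{Z}^n$ with $f_W(p')\ge f_W(p)+\langle a,p'-p\rangle$ for all $p'\in\mathbb{Z}^n$.*

Taking $p'=p\pm\chi_i$ shows that $a\in\mathcal{A}_W$. Applied to a set with $W=1$, the proposition gives the following consequence, which for $n=2$ is contained in [7, Proposition 2.1].

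**Corollary 2.3:** *If $S$ is a finite integrally convex set and $p\in\mathbb{Z}^n\setminus S$, then some $a\in\mathcal{A}_1$ satisfies $\langle a,p\rangle>\langle a,p'\rangle$ for all $p'\in S$.*

### 2.2. Good pairs

A pair $(u,v)$ of integer points is a *replacement* of $(x,y)$ for $f$ if

$$u+v=x+y\quad\text{and}\quad f(u)+f(v)\le f(x)+f(y).$$

The pair $(x,y)$ is *good* if it has a replacement at distance at most one, and *bad* otherwise. Thus $f$ is discrete 2-convex if and only if all pairs are good. A replacement at distance at most one consists of two opposite vertices of $N(\frac12(x+y))$, and a choice of such vertices is an *orientation* in the sense of [4].

We will use three immediate facts.

- A good pair satisfies (2.1).
- A pair with a good replacement is good.
- A pair with a point outside $\mathrm{dom}(f)$ is good.

Let $r(n)$ be the least integer $r\ge2$ with the following property: a function on $\mathbb{Z}^n$ with an integrally convex effective domain is discrete 2-convex whenever all its pairs at distance at most $r$ are good. Some assumption on the domain is needed, as a domain consisting of two distant points shows.

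## 3. Parallelogram Inequalities without Orientations

### 3.1. An inequality for all integrally convex functions

The telescoping in the next proof is the device used for parallelogram inequalities in [4, 7, 8, 11]. Here it is applied to pairs whose midpoint has at most one fractional coordinate, so that no orientation has to be chosen. The passage to finite values follows [6, Remark 4.2].

**Theorem 3.1** (Parallelogram Inequality): *Let $x,y,e\in\mathbb{Z}^n$, and let $q\ge2$ be an integer such that*

$$\|x-y-qe\|_1<q. \tag{3.1}$$

*Then every integrally convex function $f$ satisfies*

$$f(x)+f(y)\ge f(x-e)+f(y+e). \tag{3.2}$$

*If moreover $e\ne0$ and $\|x-y\|_\infty\ge2$, then $\|x-y-2e\|_1<\|x-y\|_1$.*

*Proof.* Put $d=x-y$ and $\delta=d-qe$, so that $\|\delta\|_1\le q-1$.

Suppose first that $f$ is finite-valued, and put $\varphi(p)=f(p+e)-f(p)$. Let $s\in\{0,\pm\chi_1,\dots,\pm\chi_n\}$. The midpoint of $p$ and $p+2e+s$ has integer neighborhood $\{p+e,\,p+e+s\}$. Hence (2.1) gives

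$$f(p)+f(p+2e+s)\ge f(p+e)+f(p+e+s),$$

that is, $\varphi(p+e+s)\ge\varphi(p)$. The vector $(x-e)-y=(q-1)e+\delta$ is a sum of $q-1$ vectors of the form $e+s$. Therefore $\varphi(x-e)\ge\varphi(y)$, which is (3.2).

For general $f$ we may assume $x,y\in\mathrm{dom}(f)$. Restrict $f$ to a finite box containing the four points in (3.2), and apply the finite-valued case to $f_W$. As $W\to\infty$, the function $f_W$ converges to $f$ at every point of the box. This gives (3.2).

For the last assertion, let $e(i)\ne0$. The number $d(i)-e(i)=(q-1)e(i)+\delta(i)$ is zero or has the sign of $e(i)$. Hence $|d(i)-2e(i)|\le|d(i)|$, with equality only if $d(i)=e(i)$. Equality forces $|e(i)|=1$ and $|\delta(i)|=q-1$, so that $\delta$ vanishes outside $i$. If equality held on the whole support of $e$, we would thus have $d=\pm\chi_i$, which is excluded. □

### 3.2. Locality in every dimension

**Lemma 3.2:** *Let $n\ge2$, and let $d\in\mathbb{Z}^n$ satisfy $\|d\|_\infty\ge n^{2n}$. Then $\|d-qe\|_1<q$ for some integer $q\ge2$ and some nonzero $e\in\mathbb{Z}^n$.*

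*Proof.* Put $m=\|d\|_\infty$ and assume $|d(1)|=m$. By Dirichlet's theorem on simultaneous approximation, there are integers $1\le k\le n^{n-1}$ and $e(2),\dots,e(n)$ with

$$|kd(i)/m-e(i)|<1/n\qquad(i=2,\dots,n).$$

Put $e(1)=kd(1)/m$. Then $\|e\|_\infty=k$. Let $\lambda=m/k$ and $q=\lceil\lambda\rceil$. Since $m\ge n^2k^2$, we have $\lambda\ge n^2k$, so $q\ge2$ and

$$\|d-qe\|_1\le\|d-\lambda e\|_1+\|e\|_1<\frac{n-1}{n}\lambda+nk\le\lambda\le q.\qquad\square$$

**Theorem 3.3:** *Let $n\ge2$. For all $x,y\in\mathbb{Z}^n$ there is a pair $(u,v)$ with $\|u-v\|_\infty<n^{2n}$ that is a replacement of $(x,y)$ for every integrally convex function.*

*Proof.* While $\|x-y\|_\infty\ge n^{2n}$, take $e$ from Lemma 3.2 and pass from $(x,y)$ to $(x-e,y+e)$. By Theorem 3.1, each step is a replacement for every integrally convex function and decreases $\|x-y\|_1$. □

**Corollary 3.4** (Locality): *We have $r(n)<n^{2n}$ for $n\ge2$, and $r(n)=2$ for $n\le3$.*

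*Proof.* Suppose that $\mathrm{dom}(f)$ is integrally convex and that all pairs at distance two are good. Then $f$ is integrally convex by Proposition 2.1, and the first claim follows from Theorem 3.3.

Now let $n\le3$, $d=x-y$, and $m=\|d\|_\infty\ge3$. Take $q=m$ and let $e$ be an integer vector nearest to $d/m$. Then (3.1) holds unless $d$ has two coordinates of absolute value $m/2$. In that case take $q=m/2\ge2$ and $e=d/q$. By Theorem 3.1, every pair therefore has a replacement at distance at most two. □

**Remark:** For $n\le3$ and a pair at distance two, $N(\frac12(x+y))$ has dimension at most two, so (2.1) makes the pair good. Hence every integrally convex function of at most three variables is discrete 2-convex. This is stated in [4, Corollary 3.4], where the argument for $n=3$ examines the pairs at distance two. Theorem 3.1 supplies the remaining pairs.

**Remark:** The pair $(u,v)$ in Theorem 3.3 does not depend on $f$. So the *regular* discrete 2-convexity of [4] is local as well. If a family of integrally convex functions has a common orientation for each pair at distance less than $n^{2n}$, then it has one for every pair.

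### 3.3. The limit of replacements that ignore the function

For sets, these replacements can be described exactly. The planar case is [7, Corollary 2.2].

**Proposition 3.5:** *For $d,e\in\mathbb{Z}^n$ the following are equivalent.*

(a) *Every integrally convex set containing $0$ and $d$ contains $e$.*

(b) *Every discrete 2-convex set containing $0$ and $d$ contains $e$.*

(c) *For every $a\in\mathcal{A}_1$, the number $\langle a,e\rangle$ lies in the closed interval with endpoints $0$ and $\langle a,d\rangle$.*

*Proof.* Clearly (a) implies (b). To see that (c) implies (a), intersect the set with a finite box containing $0$ and $d$, and apply Corollary 2.3.

It remains to show that (b) implies (c). For this it suffices that each slab $\{p\in\mathbb{Z}^n\mid\alpha\le\langle a,p\rangle\le\beta\}$ with $a\in\mathcal{A}_1$ and $\alpha,\beta\in\mathbb{Z}$ be discrete 2-convex. Given $x,y$ in the slab, round the fractional coordinates of the midpoint so that the nonzero terms $a(i)(u(i)-v(i))$ alternate in sign. Then $\langle a,u\rangle$ and $\langle a,v\rangle$ differ by at most one and have the same sum as $\langle a,x\rangle$ and $\langle a,y\rangle$. Hence $u$ and $v$ lie in the slab. □

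**Corollary 3.6:** *There is $d\in\mathbb{Z}^n$ with $\|d\|_\infty\ge n^{(1/2-o(1))n}$ such that $(d,0)$ and $(0,d)$ are the only pairs that are replacements of $(d,0)$ for all discrete 2-convex sets.*

*Proof.* By Alon and Vũ [1], there is an invertible $\{0,1\}$-matrix $A$ of order $n-1$ whose inverse has an entry of absolute value $n^{(1/2+o(1))n}$, say in column $j$. The kernel of the matrix $[A,\,-\chi_j]$ is spanned by $(A^{-1}\chi_j,1)$. Let $d$ be a primitive integer vector in this kernel. It is a nonzero integer multiple of the spanning vector, so it has the required norm.

Suppose $e$ satisfies condition (c). The rows of $[A,\,-\chi_j]$ force $e$ into the kernel, and the unit vectors then force $e\in\{0,d\}$. □

Thus the bound in Theorem 3.3 is optimal up to a constant factor in the exponent. To do substantially better, the replacement must be adapted to the function.

## 4. A Subexponential Radius

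### 4.1. Sums of two points of a lattice polytope

**Theorem 4.1:** *Let $n\ge2$, let $M$ be a positive integer, and let $P\subseteq\mathbb{R}^n$ be a polytope with integer vertices such that*

(i) *every edge of $P$ is parallel to a vector of $\mathcal{A}_M$;*

(ii) *for every $p\in\mathbb{Z}^n\setminus P$ there is $a\in\mathcal{A}_M$ with $\langle a,p\rangle>\max_{p'\in P}\langle a,p'\rangle$.*

*Then for all $x,y\in P\cap\mathbb{Z}^n$ there are $u,v\in P\cap\mathbb{Z}^n$ with*

$$u+v=x+y,\qquad\|u-v\|_\infty\le(nM)^{6\sqrt n+5}.$$

Note that the vectors in (ii) need not describe $P$ itself. The facet normals of $P$ may be much longer.

For the proof, fix $P,x,y$ and put $z=\frac12(x+y)$. For $a\in\mathcal{A}_M$ define the *slack*

$$s_a(p)=\max_{p'\in P}\langle a,p'\rangle-\langle a,p\rangle.$$

By (ii), an integer point lies in $P$ if and only if all its slacks are nonnegative. For $T\ge1$ put

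$$\mathcal{A}(T)=\{a\in\mathcal{A}_M\mid s_a(x)+s_a(y)\le T\}. \tag{4.1}$$

For a polytope $G$ and $c\in\mathbb{R}^n$, write $G[c]$ for the face of $G$ on which $\langle c,\cdot\rangle$ is maximized.

The first lemma combines the parametric simplex method with an observation familiar from diameter bounds for lattice polytopes [5]: an integer objective that increases along an edge pays for that edge.

**Lemma 4.2:** *Let $G$ be a face of $P$, $b\in\mathbb{Z}^n$, and $c\in\mathbb{R}^n$. For every $p\in G[c]$ there is $p'\in(G[b])[c]$ with*

$$\|p'-p\|_\infty\le M\langle b,p'-p\rangle. \tag{4.2}$$

*Proof.* Condition (4.2) is convex in $(p,p')$, so we may assume that $p$ is a vertex. Starting from $p$ and $\mu=0$, we maintain a vertex of $G[c+\mu b]$. If the current vertex belongs to $G[c+\mu'b]$ for all $\mu'\ge\mu$, then it belongs to $(G[b])[c]$, and we stop.

Otherwise, raise $\mu$ to the largest value for which the current vertex is still optimal. The vertex does not maximize $\langle b,\cdot\rangle$ on the face $G[c+\mu b]$, since it would then remain optimal for slightly larger $\mu$. So some edge of this face leads to a vertex with a larger value of $\langle b,\cdot\rangle$, and we move along it.

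By (i), the move is $\lambda e$ with $\lambda>0$ and $e\in\mathcal{A}_M$. As $\langle b,e\rangle$ is a positive integer, the length of the move is at most $M\lambda\le M\langle b,\lambda e\rangle$. The process terminates because $\langle b,\cdot\rangle$ strictly increases. Summing over the moves gives (4.2). □

The next lemma moves $x$ and $y$ close to $z$, through real points, without changing any slack indexed by $\mathcal{A}(T)$. Its bound involves no determinant.

**Lemma 4.3:** *For every $T\ge1$ there are a linear subspace $L$ and a vector $w\in L$ such that $L$ is spanned by vectors of $\mathcal{A}_M$, $L$ is orthogonal to $\mathcal{A}(T)$, and*

$$x-w\in P,\qquad y+w\in P,\qquad\|y+w-z\|_\infty\le2n^2MT.$$

*Proof.* The proof has three steps.

(I) Choose $a_1,\dots,a_\ell\in\mathcal{A}(T)$ forming a basis of the span of $\mathcal{A}(T)$, and put $b=a_1+\dots+a_\ell$. Define

$$G_0=P[b],\qquad G_i=G_{i-1}[a_i]\quad(i\in[\ell]),\qquad G=G_\ell.$$

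Let $L$ be the linear space parallel to the affine hull of $G$. It is spanned by edge directions of $G$, hence by vectors of $\mathcal{A}_M$. Each $\langle a_i,\cdot\rangle$ is constant on $G$, so $L$ is orthogonal to $\mathcal{A}(T)$. Put

$$X=P\cap(x+L),\qquad Y=P\cap(y+L).$$

(II) We claim that for every $c'\in\mathbb{R}^n$ and every $p\in(X\cup Y)\cap P[c']$, there is a point of $G[c']$ within distance $2n^2MT$ of $p$.

Let $\sigma=\sum_is_{a_i}$. This function is nonnegative on $P$ and equals a constant minus $\langle b,\cdot\rangle$. Each $s_{a_i}(p)$ equals $s_{a_i}(x)$ or $s_{a_i}(y)$, so $\sigma(p)\le\ell T$. By Lemma 4.2 we can move from $p$ to a point of $G_0[c']$ over a distance of at most $M\ell T$.

The function $\sigma$ attains its minimum over $P$ on $G_0$. Hence $0\le s_{a_i}\le\ell T$ throughout $G_0$, for every $i$. By Lemma 4.2 again, we can move from any point of $G_{i-1}[c']$ to a point of $G_i[c']$ over a distance of at most $M\ell T$. The total distance is at most $(\ell+1)\ell MT\le2n^2MT$, as claimed.

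(III) Consider a vertex of the Minkowski sum $X+Y$. The vectors $c$ exposing it form a nonempty open set, so we can choose one for which $G[c]$ is a single point $g$. The vertex is $p+p'$ with $p\in X[c]$ and $p'\in Y[c]$.

By linear programming duality, applied to the equations defining $x+L$, there is $c'$ with $c'-c\perp L$ and $p\in P[c']$. Since $G[c']=G[c]=\{g\}$, step (II) gives $\|p-g\|_\infty\le2n^2MT$. The same argument applies to $p'$, with the same point $g$. Thus $\|p-p'\|_\infty\le4n^2MT$.

The point $x+y$ lies in $X+Y$, so it is a convex combination of vertices of $X+Y$. Taking the same combination of their decompositions, we obtain $\bar p\in X$ and $\bar p'\in Y$ with

$$\bar p+\bar p'=x+y,\qquad\|\bar p-\bar p'\|_\infty\le4n^2MT.$$

The vector $w=\bar p'-y$ has the required properties. □

We round $w$ by the proximity theorem of Cook, Gerards, Schrijver, and Tardos, taken with objective function zero.

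**Proposition 4.4** ([2]): *Let $C$ be an integer matrix with $h$ columns whose subdeterminants have absolute value at most $\Delta$, where $\Delta\ge1$. If the system $C\xi\le\beta$ has an integer solution, then every real solution is within distance $h\Delta$ of an integer solution.*

*Proof of Theorem 4.1.* Put $D=nM\ge2$ and $T_k=D^{6k}$ for $k\ge0$. Let

$$j_k=\dim\mathrm{span}\,\mathcal{A}(T_{k+1})-\dim\mathrm{span}\,\mathcal{A}(T_k).$$

These nonnegative integers sum to at most $n$. Let $k$ be the least index with $j_k\le3k$. Then

$$n\ge\sum_{i<k}(3i+1)=\tfrac12k(3k-1)\ge k^2,$$

so $k\le\sqrt n$. Write $T=T_k$ and $j=j_k$, and take $L$ and $w$ from Lemma 4.3. If $L=\{0\}$, then $w=0$ and $\|x-y\|_\infty\le4n^2MT\le D^{6k+5}$, so we are done.

Otherwise let $E$ be a matrix whose columns belong to $\mathcal{A}_M$ and form a basis of $L$, and write $w=E\lambda$. Consider the system

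$$-s_a(x)\le\langle a,E\xi\rangle\le s_a(y)\qquad(a\in\mathcal{A}(T_{k+1})). \tag{4.3}$$

It has the integer solution $\xi=0$. It also has the real solution $\xi=\lambda$, because $x-w$ and $y+w$ lie in $P$.

The coefficients of (4.3) are integers of absolute value at most $nM^2$. The coefficient matrix has rank at most $j$, because the map $a\mapsto E^{\top}a$ vanishes on $\mathcal{A}(T)$. Its subdeterminants are therefore bounded in absolute value by

$$j!\,(nM^2)^j\le D^{2j}\le T.$$

By Proposition 4.4, the system has an integer solution $\xi$ with $\|\xi-\lambda\|_\infty\le nT$.

Put $u=x-E\xi$ and $v=y+E\xi$. These are integer points with $u+v=x+y$. Since $\|E\xi-w\|_\infty\le n^2MT$, we have

$$\|u-z\|_\infty=\|v-z\|_\infty\le3n^2MT. \tag{4.4}$$

For $a\in\mathcal{A}(T_{k+1})$, the slacks $s_a(u)$ and $s_a(v)$ are nonnegative by (4.3). For every other $a\in\mathcal{A}_M$ we have

$$s_a(z)=\tfrac12(s_a(x)+s_a(y))>\tfrac12D^6T\ge3D^3T.$$

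By (4.4), the slacks $s_a(u)$ and $s_a(v)$ differ from $s_a(z)$ by at most $nM\cdot3n^2MT\le3D^3T$, so they are nonnegative too. Hence $u,v\in P$ by (ii). Finally,

$$\|u-v\|_\infty\le6D^2T\le D^{6k+5}\le D^{6\sqrt n+5}.\qquad\square$$

### 4.2. Sets and integer-valued functions

We call $f$ *$W$-Lipschitz* if $|f(p)-f(p')|\le W\|p-p'\|_1$ for all $p,p'\in\mathrm{dom}(f)$.

**Corollary 4.5:** *Let $n\ge2$. Suppose that one of the following holds.*

(a) *$f$ is the indicator function of a set, and $R=n^{6\sqrt n+5}$.*

(b) *$f$ is integer-valued and $W$-Lipschitz for an integer $W\ge1$, and $R=(n(n+1)W)^{6\sqrt{n+1}+5}$.*

*If $f$ is integrally convex, then every pair has a replacement at distance at most $R$. Consequently, if $\mathrm{dom}(f)$ is integrally convex and all pairs at distance at most $R$ are good, then $f$ is discrete 2-convex.*

*Proof.* The second assertion follows from the first and Proposition 2.1. For the first, we may assume $x,y\in\mathrm{dom}(f)$. Restrict $f$ to a finite box containing $x$ and $y$.

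(a) Let $S$ be the resulting set. The edges of its convex hull are parallel to vectors of $\mathcal{A}_1$ [10, Proposition 2.1]. By Corollary 2.3, the convex hull satisfies (ii) with $M=1$ and has no integer points outside $S$. Theorem 4.1 now applies.

(b) Let $H$ be the largest finite value of $f$. Let $P\subseteq\mathbb{R}^{n+1}$ be the convex hull of

$$F=\{(p,t)\in\mathbb{Z}^{n+1}\mid f(p)\le t\le H\}.$$

We verify (i) and (ii) with $M=nW$.

An integer point $(p,t)\notin F$ is strictly separated from $P$ in one of three ways.

- If $t>H$, use the last unit vector.
- If $p\notin\mathrm{dom}(f)$, use $(a,0)$ with $a$ from Corollary 2.3.
- Otherwise $t<f(p)$. Use $(a,-1)$, where $a$ is the integer subgradient of $f_W$ at $p$ from Proposition 2.2. This separates because $f_W=f$ on $\mathrm{dom}(f)$.

Thus (ii) holds and $P\cap\mathbb{Z}^{n+1}=F$.

An edge parallel to the last axis clearly satisfies (i). Any other edge contains a point $(p,t)$ with $p\notin\mathbb{Z}^n$. Convexity of $\tilde f$ gives $t=(1-\theta)\tilde f(p)+\theta H$ for some $\theta\in[0,1]$. Write

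$$(p,\tilde f(p))=\sum_i\lambda_i\,(p_i,f(p_i))$$

as a convex combination with positive weights and distinct $p_i\in N(p)$. There are at least two terms. Since the edge is a face of $P$, it contains all the points $(p_i,f(p_i))$ if $\theta<1$, and all the points $(p_i,H)$ if $\theta=1$. In both cases, the difference of two of these points is a nonzero integer vector of $\ell_\infty$-norm at most $nW$. This proves (i).

Apply Theorem 4.1 in dimension $n+1$ to $(x,f(x))$ and $(y,f(y))$. We obtain $(u,t),(v,t')\in F$ with $u+v=x+y$, $\|u-v\|_\infty\le R$, and

$$f(u)+f(v)\le t+t'=f(x)+f(y).\qquad\square$$

## 5. A Set with a Single Bad Pair

Example 1 of [4] violates discrete 2-convexity at a midpoint that is the center of a tetrahedron in a cube, with no two vertices opposite. We place such a tetrahedron halfway between two distant points. A random choice then makes all other pairs good.

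**Theorem 5.1:** *For all sufficiently large $n$ there is an integrally convex set $S\subseteq\mathbb{Z}^n$ with exactly one bad pair, up to order, and this pair is at distance $(2-o(1))n/\log_2n$. In particular,*

$$r(n)\ge(2-o(1))\frac{n}{\log_2n}.$$

*Proof.* Let $K$ be the least positive multiple of $3$ with $\binom{2K}{K}\ge10n+16$. Then $K=(\frac12+o(1))\log_2n$. Put

$$m=2\left\lfloor\frac{n-1}{2K}\right\rfloor=(2-o(1))\frac{n}{\log_2n},\qquad V=[mK].$$

We construct $S$ in dimension $mK+1\le n$; any remaining coordinates are set to zero. Call $X\subseteq V$ *admissible* if $K$ divides $|X|$, and call $|X|/K$ its *level*.

(I) Partition $V$ into six blocks $V_i^\epsilon$ $(i\in[3],\ \epsilon\in\{0,1\})$ of equal size. Let $H_1,\dots,H_4$ be the sets

$$V_1^{\epsilon_1}\cup V_2^{\epsilon_2}\cup V_3^{\epsilon_3}\qquad(\epsilon_1+\epsilon_2+\epsilon_3\text{ odd}).$$

They have level $m/2$, no two of them are complementary, and each element of $V$ lies in exactly two of them.

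Form a random family $\mathcal{K}$ as follows. It contains $\emptyset$, $V$, and $H_1,\dots,H_4$, but not the complements of the $H_i$. From every other complementary pair of admissible sets it contains exactly one member, chosen by an independent fair coin. Thus $\{\emptyset,V\}$ is the only complementary pair in $\mathcal{K}$.

(II) Let $X,Y$ be admissible and not complementary, with $|Y|\ge|X|+2K$. A *split* of $(X,Y)$ is an unordered pair $\{U,U'\}$ of admissible sets whose levels differ by at most one and which satisfy

$$\chi_U+\chi_{U'}=\chi_X+\chi_Y.$$

Splits are obtained by dividing the symmetric difference of $X$ and $Y$ into two parts of prescribed sizes and adding $X\cap Y$ to each part. Both $U$ and $U'$ have at least $|X|+K$ elements, so both parts have at least $K$ elements. Hence there are at least $\frac12\binom{2K}{K}\ge5n+8$ splits.

Distinct splits have no set in common, and no split involves $\emptyset$ or $V$. Every set in a split contains $X\cap Y$ and is contained in $X\cup Y$. Since $X$ and $Y$ are not complementary, no two such sets are complementary.

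Discard the at most eight splits that involve some $H_i$ or its complement. The remaining splits are contained in $\mathcal{K}$ independently, each with probability $1/4$. The probability that none is contained in $\mathcal{K}$ is at most $(3/4)^{5n}$. There are at most $4^n$ pairs $(X,Y)$, and

$$4^n(3/4)^{5n}=(243/256)^n<1.$$

So we can fix $\mathcal{K}$ such that every such pair $(X,Y)$ has a split contained in $\mathcal{K}$.

(III) Define

$$S=\{(\chi_X,\,|X|/K)\mid X\in\mathcal{K}\}.$$

Two points of $S$ are at distance at least two exactly when their levels differ by at least two. By (II), every such pair is good, except possibly the pair $x=(\chi_V,m)$, $y=(0,0)$.

Any representation of $x+y$ as a sum of two points of $S$ comes from a complementary pair in $\mathcal{K}$. Hence $\{x,y\}$ is the only representation, and this pair, which is at distance $m$, is bad.

Its midpoint is the average of the four points $(\chi_{H_i},m/2)$. These lie in $S\cap N(\frac12(x+y))$, so (2.1) holds for this pair too. Thus (2.1) holds for all pairs, and $S$ is integrally convex by Proposition 2.1. □

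## 6. Concluding Remarks

Discrete 2-convexity is a local property of functions with integrally convex effective domains. Unlike the radius for integral convexity or for the midpoint convex subclasses, its radius must grow with the dimension:

$$(2-o(1))\frac{n}{\log_2n}\le r(n)<n^{2n}.$$

The lower bound already holds for sets, where the upper bound improves to $n^{6\sqrt n+5}$.

We have not determined the true order of growth. For sets, the only superpolynomial loss in our proof is the subdeterminant bound for the system (4.3), and we do not know whether a polynomial radius suffices. For real-valued functions, we do not know whether the radius is subexponential, since Corollary 4.5 depends on the Lipschitz constant of an integer-valued function. We also do not know whether condition (c) of Proposition 3.5 implies the parallelogram inequality $f(0)+f(d)\ge f(e)+f(d-e)$ for all integrally convex functions, as it does for sets.

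## References

Statement numbers in [6, 7, 10] refer to the arXiv versions.

[1] N. Alon and V. H. Vũ: Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory*, Ser. A **79** (1997) 133–160.

[2] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos: Sensitivity theorems in integer linear programming. *Mathematical Programming* **34** (1986) 251–264.

[3] P. Favati and F. Tardella: Convexity in nonlinear integer programming. *Ricerca Operativa* **53** (1990) 3–44.

[4] S. Fujishige and F. Tardella: Discrete 2-convex functions. Preprint RIMS-1916, Research Institute for Mathematical Sciences, Kyoto University, May 2020.

[5] P. Kleinschmidt and S. Onn: On the diameter of convex polytopes. *Discrete Mathematics* **102** (1992) 75–77.

[6] S. Moriguchi and K. Murota: Projection and convolution operations for integrally convex functions. *Discrete Applied Mathematics* **255** (2019) 283–298. arXiv:1710.04077.

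[7] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella: Scaling, proximity, and optimization of integrally convex functions. *Mathematical Programming*, Ser. A **175** (2019) 119–154. arXiv:1703.10705.

[8] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella: Discrete midpoint convexity. *Mathematics of Operations Research* **45** (2020) 99–128.

[9] K. Murota: *Discrete Convex Analysis* (SIAM, Philadelphia, 2003).

[10] K. Murota and A. Tamura: Integrality of subgradients and biconjugates of integrally convex functions. *Optimization Letters* **14** (2020) 195–208. arXiv:1806.00992.

[11] A. Tamura and K. Tsurumi: Directed discrete midpoint convexity. *Japan Journal of Industrial and Applied Mathematics* **38** (2021) 1–37.
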